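# On the Sizes of Attraction Domains of Low-Energy States in Hopfield Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stable state of an $n$-neuron Hopfield net with symmetric weights, zero diagonal and no ties. We prove that if at most $(2n/k)^k$ states have lower energy, where $2\le k\le n$, then the state can be reached by some sequence of asynchronous updates from $2^{\Omega(n/k+\log n)}$ states. This is tight up to the constant in the exponent. For fixed $k$, the bound determines the logarithm of the size of this attraction domain within a factor $O(k)$, and we prove that any factor below $k/2$ is NP-hard to achieve. For ground states the best polynomial time factor is exactly 2, unless P = NP.

## 1 Introduction

A Hopfield net [6] on the neurons $V=\{1,\dots,n\}$ is specified by a symmetric real matrix $W=(w_{ij})$ with zero diagonal and a vector $t$ of thresholds. Its states are the vectors $x\in\{-1,1\}^n$. An *asynchronous step* selects one neuron $i$ and replaces $x_i$ by $\operatorname{sgn}((Wx-t)_i)$, where $\operatorname{sgn}(0)=1$. A state is *stable* if no step changes it.

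We assume throughout that there are *no ties*, i.e., that $(Wx-t)_i$ is never zero. Any net can be brought into this form, with the same transitions, by lowering its thresholds slightly. A neuron can then switch exactly when doing so decreases the *energy*
$$E(x)=-\tfrac12x^TWx+t^Tx .$$

The *attraction domain* $D(u)$ of a stable state $u$ is the set of states from which some sequence of asynchronous steps leads to $u$. Equivalently, these are the inputs from which $u$ is recalled with positive probability when the neurons are selected at random. We write $m(u)$ for the number of states, stable or not, whose energy is strictly less than $E(u)$. If $m(u)=0$, then $u$ is a *ground state*. Logarithms are to base 2.

Floréen and Orponen [3] proved that the size of an attraction domain is NP-hard to compute. Their proof concerns parallel updating, and shows that it is hard even to tell whether a domain contains a second state. They later proved that attraction radii are hard to compute and to approximate [4]. We ask how far the hardness of computing domain sizes can be strengthened under asynchronous updating. The states of most interest are those of low energy, since storage rules aim to place the memories there. For such states it turns out that hardness has a limit, because their domains cannot be small.

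The closest earlier lower bound comes from the theory of fitness landscapes. Das et al. [1] found landscapes in which each peak is accessible from all its subsets and supersets, and this property holds in every submodular landscape [7, 9]. In our terms, if all weights are nonpositive, then every stable state has a domain of more than $2^{n/2}$ states. This argument depends on the sign condition, and in a general net a domain may have only $n+1$ states. For other landscapes, a positive correlation between the height of a peak and the size of its domain has been reported from data and simulations; see the survey [11].

We determine the worst-case form of this relation for arbitrary weights. Among stable states with $m(u)\le(2n/k)^k$, the least possible value of $\log|D(u)|$ is $\Theta(n/k+\log n)$, uniformly for $2\le k\le n$ (Theorem 1 and Corollary 1). In particular, polynomially many lower states always leave an exponentially large domain, and no superpolynomial bound on their number does so. We then show that for fixed $k$, no polynomial time algorithm estimates $\log|D(u)|$ better than this bound does, apart from a constant factor, unless P = NP. For ground states, not even a constant factor can be gained (Theorems 2 and 3, Corollary 2).

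## 2 Bounding Domains by the Distance to Lower States

Fix a stable state $u$. For $S\subseteq V$, let $u^S$ be $u$ with the neurons in $S$ reversed, and put $f(S)=E(u^S)-E(u)$. Then
$$f(S)=L(S)+Q(S),\qquad L(S)=\sum_{i\in S}a_i,\qquad Q(S)=\sum_{\{i,j\}\subseteq S}b_{ij},$$
where $a_i=2u_i(Wu-t)_i>0$ and $b_{ij}=-4w_{ij}u_iu_j$. We write
$$b(i,S)=\sum_{j\in S}b_{ij},\qquad b(T,S)=\sum_{i\in T}b(i,S).$$
Since $b_{ii}=0$, we have $b(S,S)=2Q(S)$. We call $S$ a *lower set* if $f(S)<0$.

It is convenient to read computations backwards. An *ascent* is a sequence of insertions and deletions of single elements, each of which increases $f$. Let
$$\mathcal R=\{S\mid u^S\in D(u)\}.$$
This is the family of sets that can be reached from $\emptyset$ by an ascent. It contains $\emptyset$ and all singletons, so $|D(u)|\ge n+1$.

Conversely, the substitution $s_i=(1-x_i)/2$ turns any quadratic polynomial in 0-1 variables $s_i$ into the energy of a net, up to an additive constant. We shall describe nets by such polynomials. Integer coefficients give integer weights and thresholds after multiplication by 4.

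Our lower bounds come from distributing the elements of a set among several members of $\mathcal R$, one element at a time.

**Lemma 1** *Let $A_1,\dots,A_K\in\mathcal R$, not necessarily distinct or disjoint, and let $i$ belong to none of them. If*
$$Ka_i+\sum_{l=1}^K b(i,A_l)\ge0,$$
*then $A_l\cup\{i\}\in\mathcal R$ for some $l$.*

*Proof.* The left side is the sum of the $K$ differences $f(A_l\cup\{i\})-f(A_l)$. One of these is nonnegative, and hence positive, as there are no ties. □

We begin with the easy case, in which all the lower states lie close to $u$.

**Proposition 1** *Let $k\ge2$. If every state with energy below $E(u)$ is within Hamming distance $k$ of $u$, then every $S\subseteq V$ is a union of $k$ pairwise disjoint members of $\mathcal R$. Consequently $|D(u)|\ge2^{n/k}$.*

*Proof.* We use induction on $|S|$. If $|S|\le k$, singletons and empty sets suffice. Otherwise $f(S)\ge0$, and so
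$$\sum_{i\in S}\bigl(ka_i+b(i,S)\bigr)=2f(S)+(k-2)L(S)\ge0 .$$
Choose $i\in S$ whose term is nonnegative, and partition $S-\{i\}$ into $A_1,\dots,A_k\in\mathcal R$. Since $\sum_l b(i,A_l)=b(i,S)$, Lemma 1 allows us to add $i$ to one of the parts. Finally, distinct sets give distinct $k$-tuples of parts, so $|\mathcal R|^k\ge2^n$. □

The following example is used throughout the paper. For $2\le k\le n$, partition $V$ into classes $V_1,\dots,V_k$ whose sizes differ by at most one. Let $p(S)$ be the number of pairs in $S$ that lie in different classes, and $q(S)$ the number that lie in the same class. Define
$$g(S)=2|S|-3p(S)+3n^2q(S). \tag{1}$$

**Proposition 2** *The net with energy $g$ has no ties, and the state $u$ corresponding to $\emptyset$ is stable. Its family $\mathcal R$ consists of the subsets of the classes. Its lower sets are the sets with at least three elements and at most one element in each class. Hence*
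$$|D(u)|\le k2^{\lceil n/k\rceil},\qquad m(u)\le(2n/k)^k,$$
*and all lower states are within distance $k$ of $u$. For $k=2$, $u$ is the unique ground state.*

*Proof.* Every insertion changes $g$ by a number congruent to 2 modulo 3, so there are no ties. Singletons have $g=2$, so $u$ is stable.

Suppose that $S$ is a nonempty subset of one class. Inserting an element of the same class increases $g$, while inserting any other element changes $g$ by $2-3|S|<0$. This determines $\mathcal R$.

If $q(S)\ge1$, then $g(S)>0$. If $q(S)=0$ and $|S|=j$, then $g(S)=j(7-3j)/2$, which is positive for $j=1,2$ and negative for $j\ge3$. Thus $m(u)\le\prod_l(|V_l|+1)\le(n/k+1)^k\le(2n/k)^k$. □

*Note.* Frein, Lévêque and Sebő [5] studied families in which every subset of an $n$-set is a disjoint union of at most $k$ members. Ellis and Sudakov [2] proved that such a family has at least $\sum_l(2^{|V_l|}-1)$ nonempty members, provided that $k=2$ and $n$ is sufficiently large, or that $n$ is a sufficiently large multiple of $k$. In these cases (1) has exactly the smallest domain possible under the hypothesis of Proposition 1. We do not use this fact below.

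## 3 Bounding Domains by the Number of Lower States

We now make no assumption about where the lower states are, and only bound their number.

**Theorem 1** *Let $2\le k\le n$, and let $u$ be a stable state with $m(u)\le(2n/k)^k$ in an $n$-neuron net without ties. Then*
$$\log|D(u)|\ge10^{-6}\,n/k .$$

The induction in Proposition 1 may break down whenever it meets a lower set with more than $k$ elements, and even a linear number of such sets can suffice for every large set to contain one. We therefore start the parts from the elements of a small set $B$. We choose $B$ so that it prevents the induction from meeting a lower set, and so that it is not too costly to add further elements to it. The first lemma states what is needed of $B$.

**Lemma 2** *Let $B,X\subseteq V$ be disjoint, and let $h\ge5$ be an integer. Assume that*

1. *$f(B\cup T)\ge0$ for all $T\subseteq X$;*
2. *$3a_i+b(i,B)\ge2f(B)/h$ for all $i\in X$.*

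*Then $\log|\mathcal R|\ge|X|/K$, where $K=3|B|+h$.*

*Proof.* Form a list $\sigma_1,\dots,\sigma_K$ of members of $\mathcal R$ that contains three copies of $\{j\}$ for each $j\in B$, and $h$ copies of $\emptyset$. We claim that every $T\subseteq X$ can be partitioned into possibly empty sets $T_1,\dots,T_K$ with $\sigma_l\cup T_l\in\mathcal R$ for all $l$. The sets $\sigma_l\cup T_l$ determine $T$, so the claim gives $|\mathcal R|^K\ge2^{|X|}$.

We use induction on $|T|$. If $|T|\le h$, assign the elements of $T$ to distinct copies of $\emptyset$. Suppose that $|T|>h$. Using $f(B\cup T)=f(B)+L(T)+Q(T)+b(T,B)$, we obtain
$$
\begin{aligned}
\sum_{i\in T}\bigl(Ka_i+3b(i,B)+b(i,T)\bigr)
&=KL(T)+3b(T,B)+2Q(T)\\
&=2f(B\cup T)-2f(B)+(K-2)L(T)+b(T,B)\\
&\ge-2f(B)+\sum_{i\in T}\bigl(3a_i+b(i,B)\bigr)\\
&\ge2f(B)\bigl(|T|/h-1\bigr)\ \ge\ 0 .
\end{aligned}
$$
The first inequality uses assumption 1 and $K-2\ge3$. The second uses assumption 2, and the last uses $f(B)\ge0$.

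Choose $i\in T$ whose term on the left is nonnegative, and partition $T-\{i\}$ by the induction hypothesis. Then
$$\sum_l b(i,\sigma_l\cup T_l)=3b(i,B)+b(i,T),$$
so by Lemma 1 we can add $i$ to one of the parts. □

Next we find a set that satisfies the second assumption within a small group of neurons.

**Lemma 3** *Let $\tau\ge1$ be an integer, and let $Z$ be a set of $5\tau$ neurons that contains no lower set of size $\tau$ or more. Then there is a set $B\subseteq Z$, with $\tau\le|B|<4\tau$, such that*
$$3a_i+b(i,B)\ge\frac{f(B)}{4\tau}\qquad\text{for all } i\in Z-B. \tag{2}$$

*Proof.* Let $G(S)=3L(S)+Q(S)=f(S)+2L(S)$. For $\tau\le j\le4\tau$, let $F(j)$ be the minimum of $G$ over the $j$-element subsets of $Z$. By assumption, $F(j)>0$.

Let $Y$ attain $F(4\tau)$, and choose a uniformly random $\tau$-element subset of $Y$. Each element of $Y$ is chosen with probability $1/4$, and each pair with some common probability $\pi\le1/16$. Since $f(Y)\ge0$ and $L(Y)>0$, taking the expectation of $G$ gives
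$$F(\tau)\le\tfrac34L(Y)+\pi Q(Y)=\pi f(Y)+\bigl(\tfrac34-\pi\bigr)L(Y)\le\tfrac38G(Y)=\tfrac38F(4\tau).$$
On the other hand, $(1+\frac1{4\tau})^{3\tau}<\exp(3/4)<8/3$. Hence there is a $j$ with $\tau\le j<4\tau$ such that
$$F(j+1)\ge\Bigl(1+\frac1{4\tau}\Bigr)F(j).$$
Let $B$ attain $F(j)$. Then for every $i\in Z-B$,
$$3a_i+b(i,B)=G(B\cup\{i\})-G(B)\ge F(j+1)-F(j)\ge\frac{G(B)}{4\tau}\ge\frac{f(B)}{4\tau}.\qquad\Box$$

It remains to pass from a small group of neurons to a constant fraction of the net. We do this by choosing the group at random, with a counting argument of the kind used for sample compression in learning theory [8].

*Proof of Theorem 1.* Put $\nu=n/k$. If $\nu\le10^6$, the claim follows from $|D(u)|\ge2$. So assume that $\nu>10^6$, and let $M=(2\nu)^k$ and $\tau=3k$.

*Removing the large lower sets.* Choose $U\subseteq V$ uniformly at random. A fixed set with more than $\log M+2$ elements is contained in $U$ with probability less than $1/(4M)$. Thus $U$ contains a lower set of this size with probability at most $1/4$. Also, $|U|\ge n/2$ with probability at least $1/2$. We may therefore fix $U$ so that $|U|\ge n/2$ and every lower set inside $U$ has at most $\log M+2$ elements.

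Call $B\subseteq U$ *clean* if there is no lower set $Y$ with $B\subseteq Y\subseteq U$. A clean set is not a lower set, and its supersets in $U$ are clean. Each lower set inside $U$ has at most $4M$ subsets, so at most $4M^2$ subsets of $U$ are not clean.

*Sampling.* Let $z_1,\dots,z_{5\tau}$ be a uniformly random sequence of distinct elements of $U$, and let $Z$ be their set. A fixed $\tau$-element set lies in $Z$ with probability at most $(5\tau/|U|)^\tau\le(30/\nu)^{3k}$. So the probability that some $\tau$-element subset of $Z$ is not clean is at most
$$4(2\nu)^{2k}(30/\nu)^{3k}=4(108000/\nu)^k<1/2 .$$
If all these subsets are clean, then Lemma 3 applies to $Z$, and the set it provides is clean.

For $B\subseteq U$, let $X(B)$ consist of the neurons $i\in U-B$ that satisfy the inequality in (2). We have shown that with probability greater than $1/2$ there is an index set $I\subseteq\{1,\dots,5\tau\}$, with $\tau\le|I|<4\tau$, such that
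$$B_I=\{z_j\mid j\in I\}\text{ is clean, and } z_j\in X(B_I)\text{ for all }j\notin I. \tag{3}$$

*Finding a large $X(B)$.* Suppose that $|X(B)|\le|U|/128$ for every clean $B$ with $\tau\le|B|<4\tau$. Fix $I$, and condition on values of $z_j$, $j\in I$, for which $B_I$ is clean. The remaining elements number more than $\tau$. They are drawn uniformly without replacement from $U-B_I$, which has at least $|U|/2$ elements. Hence they all lie in $X(B_I)$ with probability at most $64^{-\tau}$. There are at most $2^{5\tau}$ choices of $I$, so (3) holds for some $I$ with probability at most $2^{-\tau}\le1/2$. This is a contradiction.

Thus there is a clean $B$ with $|B|<4\tau$ and $|X(B)|>n/256$. Apply Lemma 2 with $X=X(B)$ and $h=8\tau$. Assumption 1 holds because $B$ is clean, and assumption 2 holds by the definition of $X(B)$. Since $K<20\tau=60k$, we conclude that
$$\log|D(u)|\ge\frac{n}{256\cdot60k}\ge10^{-6}\,\frac nk.\qquad\Box$$

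**Corollary 1** *For $2\le k\le n$, let $\delta(n,k)$ be the least size of the domain of a stable state $u$ with $m(u)\le(2n/k)^k$, over all $n$-neuron nets without ties. Then*
$$\log\delta(n,k)=\Theta(n/k+\log n),$$
*with absolute constants. In particular, a bound $m(u)\le n^{O(1)}$ forces $|D(u)|\ge2^{\Omega(n)}$, whereas any bound $\mu(n)$ with $\log\mu(n)/\log n\to\infty$ permits $|D(u)|\le2^{o(n)}$.*

*Proof.* The lower bound follows from Theorem 1 and $|D(u)|\ge n+1$, and the upper bound from Proposition 2. A polynomial in $n$ is at most $(2n/k)^k$ for some fixed $k$ and all large $n$. For the last claim, apply Proposition 2 with $k$ the integer part of $\min\{\log\mu(n)/\log(2n),\sqrt n\}$. □

*Note.* The restrictions in Theorem 1 are needed, as the following examples show.

1. It is not enough to count the lower *stable* states. For $k=n\ge3$, the net (1) has only the stable sets $\emptyset$ and $V$, and the domain of $\emptyset$ has $n+1$ elements.
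2. The energy must be quadratic. The cubic function $2|S|-3\binom{|S|}2+6\binom{|S|}3$ has its unique minimum at $\emptyset$, but ascents from $\emptyset$ reach only the singletons.
3. The update order must be free. Let $n$ be even, all off-diagonal weights $-1$, and all thresholds 0. The stable states are those with $\sum_i x_i=0$, and all of them are ground states. Every other state maps to a constant vector under parallel updating, and can reach at least two stable states under asynchronous updating. So a ground state attracts only itself if updating is parallel, or if convergence is required for every order.

## 4 Approximating Sizes of Attraction Domains

Since $\log|D(u)|\le n$, the preceding bounds give an estimate of $\log|D(u)|$ that does not depend on the weights. In this section we show that little more can be computed efficiently.

The problems below are promise problems: the stated conditions on $u$ are guaranteed, and so is one of the two alternatives. In all the nets constructed, the weights and thresholds are integers bounded by a polynomial in $n$. We use the standard device of giving one part of a symmetric net much larger weights than another, so that the first drives the second; see [10]. For a 0-1 vector $y$, we write $|y|$ for its number of ones.

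**Lemma 4** *From a formula $\varphi$ in conjunctive normal form one can construct, in polynomial time, a quadratic polynomial $e$ on $\{0,1\}^r$, without ties and with polynomially bounded integer coefficients, such that*

1. *$e(\mathbf 0)=0$, and $e(y)\ge1$ for all $y\ne\mathbf 0$;*
2. *there is an ascent of $e$ from $\mathbf 0$ to $\mathbf 1$ if and only if $\varphi$ is satisfiable.*

*Proof.* Let $\varphi$ have $v$ variables and $c\ge1$ clauses. Introduce a 0-1 variable $p_\lambda$ for each of the $2v$ literals $\lambda$, a variable $q_C$ for each clause $C$, and one further variable $d$. With $\xi$ ranging over the variables of $\varphi$, let
$$e_0=(c+1)\sum_\xi\bigl(3p_\xi p_{\neg\xi}-p_\xi-p_{\neg\xi}\bigr)+\sum_Cq_C\Bigl(1-2\sum_{\lambda\in C}p_\lambda\Bigr).$$
Let $\Gamma$ be the sum of the absolute values of the coefficients of $e_0$. Put $\alpha=2\Gamma+1$ and $\beta=(2v+1)\alpha$, and define
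$$e_1=e_0+d\Bigl(\alpha\sum_\lambda(1-p_\lambda)+2\beta\sum_C(1-q_C)-\beta\Bigr).$$
Turning a variable on always changes $e_1$, and decreases it in exactly the following cases:

- for $d$, when all the $q_C$ are on;
- for $p_\lambda$, when $d=1$ or $p_{\neg\lambda}=0$;
- for $q_C$, when $d=1$ or some $p_\lambda$ with $\lambda\in C$ is on.

Moreover, $e_1(\mathbf 1)\le\Gamma-\beta$. States with $d=0$ have value at least $-\Gamma$, and the other states with $d=1$ have value at least $\alpha-\Gamma-\beta$. So $\mathbf 1$ is the unique minimum. We claim that there is a decreasing path from $\mathbf 0$ to $\mathbf 1$ if and only if $\varphi$ is satisfiable.

(*if*) Turn on the literals of a satisfying assignment, then all the $q_C$, then $d$, and finally the remaining literals.

(*only if*) Until $d$ first turns on, complementary literals are never on together, and consequently no literal turns off. Each $q_C$ can turn on only after a literal of $C$ is on. When $d$ turns on, all the $q_C$ are on, so the literals that are on form a consistent set satisfying every clause.

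Now take $e(y)=e_1(\mathbf 1-y)-e_1(\mathbf 1)$. □

**Theorem 2** *For every $\varepsilon>0$, the problem "Given an $n$-neuron net without ties and its unique ground state $u$; is $|D(u)|\ge2^{n-n^\varepsilon}$, or is $|D(u)|\le2^{n/2+n^\varepsilon}$?" is NP-hard.*

*Proof.* Given $\varphi$, take $e$ and $r$ from Lemma 4. Choose an even $N$, polynomial in $r$, with $N^\varepsilon\ge r+1$. Let $g$ be the function (1) on $N$ neurons with two classes. Consider the net on $n=N+r$ neurons with energy
$$\mathcal E(y,S)=(2N+1)\,e(y)+(2r-1)\,g(S)+2|y||S| .$$
All three terms are nonnegative, and their sum vanishes only at $u=(\mathbf 0,\emptyset)$. So $u$ is the unique ground state.

Switching a coordinate of $y$ changes the last term by at most $2N$. Such a move therefore changes $\mathcal E$ in the same direction as $e$. An insertion into $S$ that changes $g$ by $\Delta$ changes $\mathcal E$ by $(2r-1)\Delta+2|y|$. Recall that $\Delta\equiv2\pmod3$. The change in $\mathcal E$ is positive if $\Delta\ge2$ and negative if $\Delta\le-4$. If $\Delta=-1$, it is positive for $y=\mathbf 1$ and negative otherwise. In particular, there are no ties.

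Suppose that $\varphi$ is satisfiable, and ascend from $u$ to $(\mathbf 1,\emptyset)$. From there we can reach $(\mathbf 1,S)$ for any $S$. First insert one element from each class that $S$ meets; these moves have $\Delta=2$ and $\Delta=-1$. The remaining insertions have $\Delta\ge2-3N+3N^2>0$. Hence $|D(u)|\ge2^N\ge2^{n-n^\varepsilon}$.

Suppose that $\varphi$ is unsatisfiable. Then $y\ne\mathbf 1$ along every ascent from $u$. If $S$ is a nonempty subset of one class, inserting an element of the other class has $\Delta\le-1$ and thus decreases $\mathcal E$. So $S$ always lies within one class, and $|D(u)|\le2^{r+N/2+1}\le2^{n/2+n^\varepsilon}$. □

With more than two classes, a slight push no longer suffices to enter them all. Instead we give each class a *pointer* neuron, which opens the class as long as no other pointer is on. A pointer can be turned off again only if the formula is satisfiable.

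**Theorem 3** *For every integer $k\ge3$ and every $\varepsilon>0$, the problem "Given an $n$-neuron net without ties and a stable state $u$ with at most $(2n/k)^k$ lower states, all within distance $k$ of $u$; is $|D(u)|\ge2^{n-n^\varepsilon}$, or is $|D(u)|\le2^{2n/k+n^\varepsilon}$?" is NP-hard.*

*Proof.* Take $e$ and $r$ from Lemma 4. Choose a multiple $N$ of $k$, polynomial in $r$, with $N^\varepsilon\ge k(r+1)+2\log k$. Let $g$ be the function (1) on $N$ neurons with classes $V_1,\dots,V_k$. Add vectors $y^1,\dots,y^k\in\{0,1\}^r$ and pointers $z_1,\dots,z_k\in\{0,1\}$, so that $n=N+k(r+1)$. Define
$$P(z,S)=g(S)+3N\sum_{l=1}^k|S\cap V_l|\Bigl(z_l-\sum_{j\ne l}z_j\Bigr).$$
Let $\Gamma$ be the sum of the absolute values of the coefficients of $P$. Put $\Lambda_1=2\Gamma+1$ and $\Lambda_2=2(2rk\Lambda_1+\Gamma)+1$, and let
$$\mathcal E=\Lambda_2\sum_{l=1}^ke(y^l)+\Lambda_1\sum_{l=1}^kz_l\bigl(2r-1-2|y^l|\bigr)+P(z,S).$$
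The choice of scales gives the following rules, which also show that there are no ties.

1. A move in $y^l$ changes $\mathcal E$ in the same direction as $e(y^l)$.
2. Turning $z_l$ on increases $\mathcal E$ if $y^l\ne\mathbf 1$, and decreases it if $y^l=\mathbf 1$.
3. An insertion into $S$ changes $\mathcal E$ by a number congruent to 2 modulo 3.

Let $u$ be the all-zero state, which has energy 0. If some $y^l\ne\mathbf 0$, then $\mathcal E\ge\Lambda_2-2rk\Lambda_1-\Gamma>0$. If all $y^l=\mathbf 0$ but $z\ne\mathbf 0$, then $\mathcal E\ge\Lambda_1-\Gamma>0$. In the remaining states $\mathcal E=g(S)$. By Proposition 2, $u$ is stable and satisfies the promise.

Suppose that $\varphi$ is satisfiable, and fix any subset $S^*$ of the $N$ neurons. Starting from $u$, do the following for $l=1,\dots,k$:

- turn on $z_l$;
- insert the elements of $S^*\cap V_l$;
- ascend from $y^l=\mathbf 0$ to $y^l=\mathbf 1$;
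- turn off $z_l$.

During the insertions $z_l$ is the only pointer that is on, so each insertion increases $\mathcal E$ by at least $2-3(N-1)+3N>0$. The other moves increase $\mathcal E$ by rules 1 and 2. Since $S^*$ was arbitrary, $|D(u)|\ge2^N\ge2^{n-n^\varepsilon}$.

Suppose that $\varphi$ is unsatisfiable, and consider any ascent from $u$. By rule 1, no $y^l$ ever equals $\mathbf 1$. By rule 2, no pointer is ever turned off. Let $l^*$ be the index of the first pointer turned on, or any index if none is turned on. Then for every $l\ne l^*$ we have $z_l-\sum_{j\ne l}z_j\le0$ throughout the ascent.

It follows that if $l\ne l^*$ and $S\cap V_l=\emptyset$, then inserting an element of $V_l$ changes $\mathcal E$ by at most $2-3|S|$. Such a move is possible only when $S=\emptyset$. Thus $S$ never meets more than one class other than $V_{l^*}$, and
$$|D(u)|\le2^{k(r+1)}\,k^2\,2^{2N/k}\le2^{2n/k+n^\varepsilon}.\qquad\Box$$

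Let us say that an algorithm estimates $\log|D(u)|$ *within a factor* $\rho$ if it always outputs a number $\gamma$ with $\gamma\le\log|D(u)|\le\rho\gamma$.

**Corollary 2** *Assume that P ≠ NP, and fix $k\ge3$. For nets without ties, the infimum of the factors within which $\log|D(u)|$ can be estimated in polynomial time is*

1. *exactly 2, if $u$ is promised to be a ground state;*
2. *between $k/2$ and $k$, if all lower states are promised to be within distance $k$ of $u$;*
3. *between $k/2$ and $10^6k$, if it is promised that $m(u)\le(2n/k)^k$.*

*For arbitrary stable states, no constant factor is achievable.*

*Proof.* By Proposition 1 and Theorem 1, the outputs $n/2$, $n/k$ and $10^{-6}n/k$ achieve the respective upper bounds. (The third is valid also for $n<k$, since $|D(u)|\ge2$.) For the lower bounds, take $\varepsilon=1/2$ in Theorems 2 and 3. As $n$ grows, the ratio between the exponents in the two alternatives tends to 2 and to $k/2$, respectively. An estimate within any smaller constant factor would distinguish the alternatives for all large $n$. The last claim follows because $k$ is arbitrary. □

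## 5 Conclusion

Under asynchronous updating, the number of states below a stable state determines how small its attraction domain can be: at most $(2n/k)^k$ lower states give a least domain of size $2^{\Theta(n/k+\log n)}$. For fixed $k$, this bound also marks the limit on the hardness of approximating the logarithm of the domain size, up to a constant factor in general and exactly for ground states.

We have not determined the best constant in Theorem 1. The natural guess is that for fixed $k\ge2$, a stable state with $o(n^{k+1})$ lower states has a domain of size at least $2^{n/k-o(n)}$. The net (1) with $k$ classes shows that this exponent could not be raised, and with $k+1$ classes that the hypothesis could not be weakened to $O(n^{k+1})$. The factor 2 between the bounds in the second part of Corollary 2 also remains open. Finally, our results concern only asynchronous domains, and do not settle the question in [3] about the #P-completeness of computing full attraction domains under parallel updating.

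## References

[1] S. G. Das, S. O. L. Direito, B. Waclaw, R. J. Allen, and J. Krug, "Predictable properties of fitness landscapes induced by adaptational tradeoffs." *eLife* 9 (2020), e55155.

[2] D. Ellis and B. Sudakov, "Generating all subsets of a finite set with disjoint unions." *J. Combin. Theory Ser. A* 118 (2011), 2319–2345.

[3] P. Floréen and P. Orponen, "On the computational complexity of analyzing Hopfield nets." *Complex Systems* 3 (1989), 577–587.

[4] P. Floréen and P. Orponen, "Attraction radii in binary Hopfield nets are hard to compute." *Neural Computation* 5 (1993), 812–821.

[5] Y. Frein, B. Lévêque, and A. Sebő, "Generating all sets with bounded unions." *Combin. Probab. Comput.* 17 (2008), 641–660.

[6] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities." *Proc. Nat. Acad. Sci. USA* 79 (1982), 2554–2558.

[7] J. Krug and D. Oros, "Evolutionary accessibility of random and structured fitness landscapes." arXiv:2311.17432, 2023.

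[8] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability." Technical report, Univ. of California, Santa Cruz, 1986.

[9] S. Pahujani and J. Krug, "Complexity and accessibility of random landscapes." arXiv:2502.05896, 2025.

[10] J. Šíma and P. Orponen, "General-purpose computation with neural networks: a survey of complexity theoretic results." *Neural Computation* 15 (2003), 2727–2778.

[11] M. Srivastava, C. Bank, J. Krug, and S. G. Das, "Evolution as fitness landscape navigation: concepts, measures, and emerging questions." arXiv:2604.17036, 2026.
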